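\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{bm}
\usepackage{amsthm}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{Unbeatable imitation of recent actions in compact symmetric games: a necessary and sufficient condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A strategy in a repeated symmetric game is unbeatable if no other player can obtain a higher long-run average payoff.
For a class of finite games called unexploitable, Ueda showed that the Imitate-If-Better (IIB) strategy is unbeatable and that, unless the game is trivial, an unbeatable zero-determinant (ZD) strategy exists.
It was left open whether this condition is necessary for IIB, and whether finiteness is needed.
We answer both questions for totally symmetric games with any number of players, a compact metric action set and continuous payoffs.
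Call a finite set of actions a trap if each of its members is outperformed in some profile formed from the set, and call a game unexploitable if it has no trap.
We prove that an unbeatable strategy which starts from a given action, and copies only actions seen in a bounded number of recent rounds, exists if and only if that action lies in no trap.
In finite games, IIB is unbeatable from every initial action if and only if the game is unexploitable, and we then determine its worst-case expected number of lost rounds exactly.
With infinitely many actions and at least three players, IIB can be beaten in an unexploitable game, but a threshold variant that needs no knowledge of the game is unbeatable in all unexploitable games.
Finally, every non-trivial unexploitable game has an unbeatable ZD strategy, which can be chosen to be an imitation strategy when the game is finite.
\end{abstract}

\section{Introduction}
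\label{sec:intro}
A player who does not know how to play a game can still copy those who do well in it.
Rules of this kind have been used to explain competitive outcomes in oligopolies \cite{Veg1997} and have been justified as learning rules under limited information \cite{Sch1998}.
Their weakness is that the other players decide what there is to copy.
It is therefore natural to ask in which games an imitator can be sure of not falling behind.

For two players, Duersch, Oechssler and Schipper \cite{DOS2012} proved that the Imitate-If-Better (IIB) strategy can be exploited without bound in a finite symmetric game exactly when the relative payoffs contain a generalized rock-paper-scissors matrix.
They gave sufficient conditions against such exploitation for infinite action sets, and they characterized the unbeatability of Tit-for-Tat (TFT) by the existence of a potential \cite{DOS2014}.
Ueda \cite{Ued2023} introduced unexploitable games for $N$ players and finitely many actions, and proved that IIB is unbeatable in them.
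He obtained the converse only for games in which different actions never earn equal payoffs in the same profile.
Removing this assumption and treating infinite action sets were both posed as open problems in \cite{Ued2023}.
We know of no later progress on either.

Imitation is also connected with zero-determinant (ZD) strategies \cite{PreDys2012}, by which one player enforces a relation among the payoffs.
In non-trivial two-player games, an unbeatable TFT is itself a ZD strategy, and the paper that proved this asked whether imitation strategies are ZD strategies when there are more players \cite{Ued2022}.
Non-trivial finite unexploitable games have unbeatable ZD strategies \cite{Ued2023}, but these come from a general existence criterion \cite{Ued2022b} and need not imitate anybody.
Recent work \cite{Ued2025} relates the two classes in a different model, where the imitated player belongs to a parallel game.

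In this paper we determine when imitation of recent actions can be unbeatable, for totally symmetric games with a compact metric action set and continuous payoffs.
The only obstruction is a \emph{trap}, a finite set of actions each of which can be outperformed within the set.
Our main result, Theorem \ref{thm:main}, states that an unbeatable imitation strategy with a bounded window and a prescribed initial action exists if and only if this action lies in no trap.
The impossibility part covers all such strategies, however they randomize and use the history, and it makes no assumption about ties.
In particular, it gives the full converse for IIB that was sought in \cite{Ued2023}.

Ties do matter for the performance of IIB when $N\geq 3$.
In finite unexploitable games, we find that its worst-case expected number of lost rounds is exponential in the number of actions.
In infinite unexploitable games it can be beaten, so the theorem of \cite{Ued2023} on IIB does not extend as stated.
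We give two repairs.
One breaks ties by a ranking of the actions, and its loss has the optimal worst-case order $T^{1-1/d}$ over $T$ rounds in Lipschitz unexploitable games on $[0,1]^d$ with $d\geq 2$.
The other ignores small losses and uses only the observed actions and payoffs.
The theorem of \cite{Ued2023} on ZD strategies does extend to compact games.
For non-trivial finite games we show that unexploitability is equivalent to the existence of one strategy that both imitates and controls, as a ZD strategy, the payoff difference to the best-paid opponent.

Section \ref{sec:setup} describes the model, and Section \ref{sec:preliminaries} defines the classes of strategies that we study.
Section \ref{sec:results} contains the theorems and their proofs.
Section \ref{sec:example} treats three examples, including the infinite unexploitable game in which IIB is beaten.
Section \ref{sec:conclusion} discusses the assumptions and the remaining questions.

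\section{Setup}
\label{sec:setup}
Let $\mathcal{N}=\{1,\dots,N\}$ with $N\geq 2$ be the set of players.
All players have the same action set $A$, a nonempty compact metric space, and player $k$ has a continuous payoff function $s_k:A^N\to\mathbb{R}$.
The game is \emph{totally symmetric}: for every permutation $\pi$ of $\mathcal{N}$, every $k$ and every $\bm{a}\in A^N$,
\begin{align}
 s_{\pi(k)}(\bm{a}) = s_k\left(a_{\pi(1)},\dots,a_{\pi(N)}\right).
\end{align}
These assumptions hold throughout the paper.
The game is \emph{finite} if $A$ is finite, and \emph{trivial} if $s_1=\dots=s_N$.

We use two consequences of symmetry.
First, exchanging the actions of two players exchanges their payoffs and leaves the other payoffs unchanged, so equal actions in a profile earn equal payoffs.
Second, if all players draw their actions independently from one distribution, then their expected payoffs agree.

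We fix a player $j$ and call the others the \emph{opponents}.
A profile is written as $\bm{a}=(x,b)$, where $x=a_j$ and $b=(b_k)_{k\neq j}\in A^{N-1}$.
We define
\begin{align}
 B(x,b) &:= s_j(\bm{a})-\max_{k\neq j}s_k(\bm{a}), \label{eq:B}\\
 g(x,b) &:= \max_{k\in\mathcal{N}}s_k(\bm{a})-s_j(\bm{a})=\max\{-B(x,b),0\},
\end{align}
and call $g$ the \emph{shortfall}.
By symmetry, the same function gives the shortfall of every player.
We put $M:=\max g$.
Then $|s_k-s_l|\leq M$ for all $k,l$, and $M>0$ exactly when the game is non-trivial.

The game is repeated infinitely often, and $\bm{a}^{(t)}$ denotes the profile in round $t\geq 1$.
A strategy assigns a probability distribution on $A$ to each history of profiles, in a Borel measurable way.
Given the history, the players randomize independently.
We write $\mu^{(t)}$ for the distribution used by player $j$ in round $t$, and set
\begin{align}
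 g_t &:= g\left(\bm{a}^{(t)}\right), \qquad R_T:=\sum_{t=1}^T g_t,\\
 D_k(T) &:= \sum_{t=1}^T\mathbb{E}\left[s_k\left(\bm{a}^{(t)}\right)-s_j\left(\bm{a}^{(t)}\right)\right].
\end{align}
Round $t$ is \emph{lost} if $g_t>0$.
Clearly $D_k(T)\leq\mathbb{E}[R_T]$.

\section{Preliminaries}
\label{sec:preliminaries}

\subsection{Zero-determinant strategies}
A time-independent memory-one strategy of player $j$ is given, apart from the first round, by a Borel kernel $Q$ with $\mu^{(t+1)}=Q(\cdot\,|\,\bm{a}^{(t)})$.
We use the formulation of ZD strategies for general action sets \cite{McAHau2016}, applied to the quantity (\ref{eq:B}) as in \cite{Ued2023}.
\begin{definition}
\label{def:ZD}
In a non-trivial game, $Q$ is a \emph{ZD strategy controlling $B$} if there is a bounded Borel function $c:A\to\mathbb{R}$ such that
\begin{align}
 \int_A c(y)\,Q(dy\,|\,\bm{a})-c(a_j)=B(\bm{a}) \quad (\forall\bm{a}\in A^N).
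 \label{eq:ZD}
\end{align}
\end{definition}
Taking expectations in (\ref{eq:ZD}) and summing over the rounds gives
\begin{align}
 \left|\sum_{t=1}^T\mathbb{E}\left[B\left(\bm{a}^{(t)}\right)\right]\right|\leq \sup c-\inf c.
 \label{eq:telescope}
\end{align}
This is the telescoping argument behind Akin's lemma \cite{Aki2016}; see \cite{Ued2026} for this form of it.

\subsection{Unbeatable strategies}
\begin{definition}
\label{def:unbeatable}
A strategy of player $j$ is \emph{unbeatable} if $\limsup_{T}D_k(T)/T\leq 0$ for all $k\neq j$ and all strategies of the opponents.
It \emph{can be beaten} if $\liminf_{T}D_k(T)/T>0$ for some $k\neq j$ and some strategies of the opponents.
\end{definition}
When the average payoffs converge, this is the notion used in \cite{Ued2023}.
Our positive results bound the upper limit and our negative results bound the lower limit, so no convergence has to be assumed.
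Since $s_k-s_j\leq -B$ for $k\neq j$, inequality (\ref{eq:telescope}) shows that a ZD strategy controlling $B$ is unbeatable.

\subsection{Imitation strategies}
\begin{definition}
\label{def:imitation}
Let $x\in A$ and let $m\geq 1$ be an integer.
An \emph{imitation strategy with initial action $x$ and window $m$} plays $x$ in round $1$ and, after every nonempty history, chooses among the actions used by some player (possibly $j$) in the last $m$ rounds.
It has a \emph{bounded window} if this holds for some $m$.
\end{definition}
The probabilities of the choices may depend on the whole history and on the payoff functions.
The imitation strategies of \cite{Ued2023} are those with window one.
The next two strategies belong to this class.
\begin{definition}
\label{def:IIB}
After a round $t$ with $g_t>0$, the strategy \emph{IIB} \cite{DOS2012,Ued2023} copies an opponent drawn uniformly from the best-paid opponents of that round.
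\emph{Threshold IIB} does the same only if
\begin{align}
 g_t>\frac{R_t}{2t}.
 \label{eq:threshold}
\end{align}
After all other rounds, each strategy repeats its own action.
\end{definition}
Thus threshold IIB disregards a shortfall that is at most half of its average shortfall so far.
Neither strategy requires knowledge of the payoff functions.

\section{Results}
\label{sec:results}
\begin{definition}
\label{def:trap}
A nonempty finite set $F\subseteq A$ is a \emph{trap} if for every $x\in F$ there is $b\in F^{N-1}$ with $g(x,b)>0$.
We write $Z$ for the union of all traps, and $W:=A\setminus Z$.
The game is \emph{unexploitable} if $Z=\emptyset$.
\end{definition}
The definition in \cite{Ued2023} asks that every nonempty $A'\subseteq A$ contain an action with zero shortfall against all $b\in A'^{N-1}$.
For finite games the two definitions coincide.
For infinite games ours is the weaker requirement, because only finite subsets are tested.

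\begin{theorem}
\label{thm:main}
Consider a totally symmetric game with a compact metric action set and continuous payoffs.
An unbeatable imitation strategy with a bounded window and initial action $x$ exists if and only if $x\notin Z$.
Moreover, the following are equivalent.
\begin{itemize}
\item[(a)] The game is unexploitable.
\item[(b)] For every initial action, some imitation strategy with a bounded window is unbeatable.
\item[(c)] Threshold IIB is unbeatable for every initial action.
\end{itemize}
If the game is finite or $N=2$, they are also equivalent to
\begin{itemize}
\item[(d)] IIB is unbeatable for every initial action.
\end{itemize}
If the game is finite and non-trivial, they are also equivalent to
\begin{itemize}
\item[(e)] Some imitation strategy with window one is a ZD strategy controlling $B$.
\end{itemize}
\end{theorem}
We prove the parts separately, in quantitative form, and combine them at the end of this section.
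Proposition \ref{prop:counter} shows that the restriction before (d) cannot be dropped.

\subsection{A ranking of the actions}
In a finite unexploitable game, the actions can be ordered by repeatedly removing a strongest one \cite{Ued2023}.
On a compact set this procedure may stop after one step, because the remaining set need not be compact.
We first obtain an order by a compactness argument.
That order need not be measurable, so we then replace it by a semicontinuous function, using a sum over a countable base as in utility theory \cite{Rad1963}.
For a function $r$ on $A$, we write $\hat{r}(b):=\max_{k\neq j}r(b_k)$.

\begin{lemma}
\label{lem:rank}
There is an upper semicontinuous function $r:A\to[0,2]$ with $r=0$ on $Z$ and $r\geq 1$ on $W$ such that
\begin{align}
 x\in W,\ g(x,b)>0 \quad\Longrightarrow\quad \hat{r}(b)>r(x).
 \label{eq:rank}
\end{align}
In particular, if a profile contains an action from $W$, then every player whose action has the largest value of $r$ in the profile receives the highest payoff.
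\end{lemma}

\begin{proof}
The set $Z$ is open.
Indeed, if $x$ belongs to a trap $F$, then $F\cup\{x'\}$ is a trap for all $x'$ close to $x$, by continuity of $g$.

We claim that $A$ has a strict linear order $\prec$ such that
\begin{itemize}
\item[(i)] $z\prec w$ for all $z\in Z$ and $w\in W$;
\item[(ii)] if $x\in W$ and $g(x,b)>0$, then $x\prec b_k$ for some $k$.
\end{itemize}
Consider first a finite set $E\subseteq A$.
After adding finitely many traps, we may assume that $E\cap Z$ is a union of traps.
Suppose that $E\cap Z\subseteq E'\subseteq E$ and that $E'$ meets $W$.
Then $E'$ is not a trap, so some $x\in E'$ has $g(x,b)=0$ for all $b\in E'^{N-1}$.
This $x$ lies in $W$, since each point of $E\cap Z$ belongs to a trap contained in $E'$.
Starting from $E'=E$, we place such an $x$ above the rest of $E'$, remove it, and repeat.
When only $E\cap Z$ remains, we order it arbitrarily.
The resulting order satisfies (i) and (ii) for actions in $E$.

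For each finite $E$, the relations on $A$ that restrict to such an order on $E$ therefore form a nonempty closed subset of $\{0,1\}^{A\times A}$.
These subsets shrink as $E$ grows.
By Tychonoff's theorem they have a common element, which proves the claim.

For sets $U,V$, we write $U\prec V$ if $u\prec v$ for all $u\in U$ and $v\in V$.
Let $U_1,U_2,\dots$ be a countable base of $A$, and let $I_n$ be the interior of $\{x:\{x\}\prec U_n\}$.
Define $r=0$ on $Z$ and
\begin{align}
 r(x):=1+\sum_{n:\,x\notin I_n}2^{-n} \quad (x\in W).
\end{align}
The sum is a uniformly convergent series of positive multiples of indicators of closed sets, and $W$ is closed.
Hence $r$ is upper semicontinuous.

Let $x\in W$ and $g(x,b)>0$.
Choose basic open sets $V\ni x$ and $V_k\ni b_k$ such that $g>0$ on $V\times\prod_{k\neq j}V_k$.
We show that $V\prec V_k$ for some $k$.
Otherwise, for each $k\neq j$ there are $x_k\in V$ and $b'_k\in V_k$ with $b'_k\preceq x_k$.
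Let $x'\in V$ be the largest of $x$ and the points $x_k$.
Then $x'\in W$ by (i), $g(x',b')>0$, and $b'_k\preceq x'$ for all $k$, contrary to (ii).

Fix $k$ with $V\prec V_k$, and write $V_k=U_n$.
By (i), $b_k\in W$.
If $b_k\in I_l$, then $V\prec\{b_k\}\prec U_l$, and so $x\in I_l$.
In addition, $x\in I_n$ because $V\prec U_n$, whereas $b_k\notin I_n$ because $b_k\in U_n$.
Therefore $r(b_k)\geq r(x)+2^{-n}$, which proves (\ref{eq:rank}).

For the last assertion, the action with the largest value of $r$ lies in $W$, and so its shortfall is zero by (\ref{eq:rank}).
\end{proof}

We fix such a function $r$ from now on.
For $\varepsilon>0$, let $C(\varepsilon)$ be the least size of a cover of $A$ such that $|g(x,b)-g(x',b)|\leq\varepsilon$ for all $b$ whenever $x$ and $x'$ lie in the same member of the cover.
It is finite by uniform continuity.

\begin{lemma}
\label{lem:packing}
Let $(x_1,b^1),\dots,(x_n,b^n)$ be profiles with $x_i\in W$ and $g(x_i,b^i)>\varepsilon$ for all $i$.
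If $r(x_{i+1})\geq\hat{r}(b^i)$ for all $i<n$, then $n\leq C(\varepsilon)$.
\end{lemma}

\begin{proof}
By (\ref{eq:rank}), $r(x_{i+1})\geq\hat{r}(b^i)>r(x_i)$.
For $i<l$ we thus have $r(x_l)\geq\hat{r}(b^i)$, and (\ref{eq:rank}) gives $g(x_l,b^i)=0$.
Since $g(x_i,b^i)>\varepsilon$, no member of the cover contains both $x_i$ and $x_l$.
\end{proof}

\subsection{Unbeatable ZD strategies}
The proof for finite games in \cite{Ued2023} uses two different actions, one with $B\geq 0$ and one with $B\leq 0$ against every $b$.
Such a pair may fail to exist in a compact unexploitable game.
For example, let $N=2$, let $A$ be $[0,1]$ with its endpoints identified, and let $s_1(x,y)=(x-y)x(1-x)y(1-y)$.
This game has no trap, but $B(x,\cdot)$ changes sign for every $x\in(0,1)$.
We therefore modify the two-point construction of \cite{McAHau2016} by replacing one of the points with a sequence.

\begin{theorem}
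\label{thm:ZD}
Every non-trivial unexploitable game has a ZD strategy controlling $B$ for which $D_k(T)\leq 3M$ for all $k\neq j$, all $T$ and all strategies of the opponents.
\end{theorem}

\begin{proof}
The function $r$ attains its maximum at some action $\overline{a}$.
By (\ref{eq:rank}), $B(\overline{a},b)\geq 0$ for all $b$, and $r$ is not constant because $M>0$.
Put $\beta(x):=\max_b B(x,b)$.
This function is continuous, and $0\leq\beta\leq M$ because $B$ vanishes when all actions are equal.

We claim that $\inf_{x\neq\overline{a}}\beta(x)=0$.
Given $\eta>0$, take a finite set $F$ so dense that every $b\in A^{N-1}$ has some $b'\in F^{N-1}$ with $|B(x,b)-B(x,b')|\leq\eta$ for all $x$.
Include in $F$ an action at which $r<r(\overline{a})$.
A minimizer $y$ of $r$ on $F$ then differs from $\overline{a}$.
In a profile $(y,b')$ with $b'\in F^{N-1}$, some opponent has the largest value of $r$, so $B(y,b')\leq 0$ by Lemma \ref{lem:rank}.
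Hence $\beta(y)\leq\eta$, as claimed.

Choose actions $y_1,y_2,\dots$, all different from $\overline{a}$, with $\beta(y_n)\to 0$, and with $\beta(y_1)=0$ if the infimum is attained.
Define
\begin{align}
 c(\overline{a}):=0,\qquad c(x):=3M-2\beta(x) \quad (x\neq\overline{a}),
\end{align}
and $v(x,b):=c(x)+B(x,b)$.
If $x=\overline{a}$, then $0\leq v\leq M\leq c(y_1)$.
If $x\neq\overline{a}$, then $0\leq v\leq 3M-\beta(x)$.
In the latter case, either $\beta(x)>0$ and $v<\lim_n c(y_n)$, or $\beta(x)=0$ and $v\leq c(y_1)$.
So for each profile there is a least $n$ with $v(x,b)\leq c(y_n)$.

After the profile $(x,b)$, play this $y_n$ with probability $v(x,b)/c(y_n)$, and play $\overline{a}$ otherwise.
This is a Borel kernel satisfying (\ref{eq:ZD}).
The bound follows from (\ref{eq:telescope}).
\end{proof}

We next determine when such a strategy can be an imitation strategy.
This is a multi-player counterpart of the result on TFT in \cite{Ued2022}.

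\begin{theorem}
\label{thm:ZDimitation}
A non-trivial game has an imitation strategy with window one that is a ZD strategy controlling $B$ if and only if some bounded Borel function $\psi:A\to\mathbb{R}$ satisfies
\begin{align}
 g(\bm{a})\leq\max_{k\in\mathcal{N}}\psi(a_k)-\psi(a_j) \quad (\forall\bm{a}\in A^N).
 \label{eq:psi}
\end{align}
A finite game has such a function if and only if it is unexploitable.
\end{theorem}

\begin{proof}
Suppose that the strategy exists, and put $\psi:=-c$.
Since $Q(\cdot\,|\,\bm{a})$ is concentrated on $\{a_1,\dots,a_N\}$, equation (\ref{eq:ZD}) gives $-B(\bm{a})\leq\max_k\psi(a_k)-\psi(a_j)$.
The right-hand side is nonnegative, so (\ref{eq:psi}) holds.

Conversely, assume (\ref{eq:psi}).
Given $\bm{a}$, let $l$ be the first opponent that maximizes $\psi(a_l)$ among the opponents, and put $\Delta:=\psi(a_j)-\psi(a_l)$.
If $B(\bm{a})<0$, then (\ref{eq:psi}) gives $\Delta\leq B(\bm{a})$.
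If $B(\bm{a})>0$, the shortfall of player $l$ is at least $B(\bm{a})$, and (\ref{eq:psi}) applied to player $l$ gives
\begin{align}
 \max_{k\in\mathcal{N}}\psi(a_k)-\psi(a_l)\geq B(\bm{a})>0.
\end{align}
This maximum must be attained by $j$, so $\Delta\geq B(\bm{a})$.
In both cases $B(\bm{a})/\Delta\in(0,1]$.
Let player $j$ copy $a_l$ with probability $B(\bm{a})/\Delta$, taken to be zero if $B(\bm{a})=0$, and repeat $a_j$ otherwise.
Then (\ref{eq:ZD}) holds with $c=-\psi$.

Under (\ref{eq:psi}), a maximizer of $\psi$ on a finite set has zero shortfall within that set, so there is no trap.
If the game is finite and unexploitable, list its actions in nondecreasing order of $r$ and give the $i$-th action the value $\psi=iM$.
Then (\ref{eq:psi}) follows from (\ref{eq:rank}).
\end{proof}

\subsection{Unbeatable imitation}
\emph{Ranked IIB} is the following deterministic strategy.
After a lost round it copies the first opponent whose action has the largest value of $r$ among the opponents, and otherwise it repeats its action.
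It is Borel measurable because $r$ is.
While its action lies in $W$, the copied opponent is a best-paid one by Lemma \ref{lem:rank}, so it differs from IIB only in how ties are broken.
For $N=2$ it is IIB.

\begin{theorem}
\label{thm:ranked}
Let player $j$ use ranked IIB with an initial action in $W$.
For every $\varepsilon>0$, every play has at most $C(\varepsilon)$ rounds with $g_t>\varepsilon$, and the strategy is unbeatable.
If $A=[0,1]^d$ and the payoffs are $\lambda$-Lipschitz for the maximum norm on $A^N$, then every play satisfies
\begin{align}
 R_T\leq
 \begin{cases}
 4\lambda(1+\ln T) & (d=1),\\
 8\lambda T^{1-1/d} & (d\geq 2).
 \end{cases}
 \label{eq:rate}
\end{align}
\end{theorem}

\begin{proof}
After a lost round with profile $(x,b)$ and $x\in W$, the new action has value $\hat{r}(b)>r(x)$.
Hence $r(a_j^{(t)})$ never decreases, and the action of player $j$ stays in $W$.
Lemma \ref{lem:packing} now applies to the rounds with $g_t>\varepsilon$.
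It follows that $R_T\leq\varepsilon T+MC(\varepsilon)$ for every $\varepsilon>0$, so the strategy is unbeatable.

In the Lipschitz case we may assume $\lambda>0$.
The function $g$ is $2\lambda$-Lipschitz, and $M\leq 2\lambda$.
Dividing $A$ into cubes of side $1/q$ gives $C(2\lambda/q)\leq q^d$ for every integer $q\geq 1$.
For $n\geq 2$, the choice $q=\lceil n^{1/d}\rceil-1$ satisfies $q^d<n$ and $q\geq n^{1/d}/2$.
So the $n$-th largest of $g_1,\dots,g_T$ is at most $4\lambda n^{-1/d}$, and this also holds for $n=1$.
Summing over $n\leq T$ gives (\ref{eq:rate}).
\end{proof}

For $d\geq 2$, no imitation strategy improves on (\ref{eq:rate}) in the worst case by more than a constant factor.

\begin{proposition}
\label{prop:lower}
For all $N\geq 2$, $d\geq 2$, $\lambda>0$ and $T\geq 1$, there are an unexploitable game on $[0,1]^d$ with $\lambda$-Lipschitz payoffs, an action $x_1$ and strategies of the opponents such that $D_k(T)\geq\lambda T^{1-1/d}/4$ for all $k\neq j$ and every imitation strategy with initial action $x_1$, whatever its window.
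\end{proposition}

\begin{proof}
Let $q:=\lfloor T^{1/d}\rfloor+1$, so that $q^d\geq T+1$ and $q\leq 2T^{1/d}$.
Take disjoint open cubes of side $1/q$ in $A$ with centers $x_1,\dots,x_{T+1}$.
Put $\phi_i(x):=\max\{0,\frac{1}{2q}-\|x-x_i\|_\infty\}$, which is positive exactly on the $i$-th cube, and
\begin{align}
 s_k(\bm{a}):=-\lambda\max_{l\in\mathcal{N}}\,\max_{i<i'}\,\min\{\phi_i(a_k),\phi_{i'}(a_l)\}.
\end{align}
These payoffs are totally symmetric, $\lambda$-Lipschitz and nonpositive.
In a nonempty finite set $F$, choose an action outside all the cubes or, if there is none, an action in the cube of largest index that meets $F$.
It earns zero against all $b\in F^{N-1}$, so $F$ is not a trap.

Let all opponents play $x_{t+1}$ in round $t\leq T$.
The imitator must then play one of $x_1,\dots,x_t$ in round $t$.
It earns $-\lambda/(2q)$, while every opponent earns zero.
\end{proof}

Computing $r$ requires the payoff functions.
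In unexploitable games, threshold IIB is unbeatable without them.

\begin{theorem}
\label{thm:threshold}
In an unexploitable game, threshold IIB satisfies $\mathbb{E}[R_T]/T\to 0$, uniformly over initial actions and strategies of the opponents.
In particular, it is unbeatable.
\end{theorem}

\begin{proof}
Fix $\varepsilon>0$, and put $n:=C(\varepsilon)+1$, $p:=(N-1)^{-n}$ and $h:=\lceil\sqrt{T}\rceil$.
Call a round satisfying (\ref{eq:threshold}) a \emph{switch}, and number the switches in order of time.
A switch with profile $(x,b)$ is \emph{large} if $g(x,b)>\varepsilon$, and \emph{good} if the copied action has value $\hat{r}(b)$.
A switch that never takes place is counted as good and not large.

Every switch is a lost round.
By Lemma \ref{lem:rank}, an opponent attaining $\hat{r}(b)$ is then among the best-paid opponents.
So each switch is good with probability at least $1/(N-1)$, conditionally on which earlier switches were good.
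The action of player $j$ does not change between switches.
By Lemma \ref{lem:packing}, $n$ successive switches therefore cannot all be both large and good.

Let $\mathcal{E}$ be the event that, for some $i\leq T$, the switches numbered $i,\dots,i+nh-1$ are all large.
For fixed $i$, divide them into $h$ successive groups of size $n$.
If they are all large, no group is entirely good.
Given the goodness of the earlier switches, each group is entirely good with probability at least $p$.
Hence
\begin{align}
 \Pr(\mathcal{E})\leq T(1-p)^{h}.
\end{align}

Put $Y_t:=R_t/\sqrt{t}$ and $Y_0=R_0:=0$.
If round $t$ is not a switch, then
\begin{align}
 R_{t-1}\geq\left(1-\frac{1}{2t}\right)R_t\geq\sqrt{\frac{t-1}{t}}\,R_t,
\end{align}
and so $Y_t\leq Y_{t-1}$.
(For $t=1$, the first inequality gives $R_1=0$.)
If round $t$ is a switch, then $Y_t\leq Y_{t-1}+M/\sqrt{t}$.

Let $\tau$ be the largest $t\in\{0,\dots,T\}$ with $R_t\leq 2\varepsilon t$.
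By (\ref{eq:threshold}), all switches in rounds $\tau+1,\dots,T$ are large.
Outside $\mathcal{E}$ there are fewer than $nh$ of them, and hence
\begin{align}
 Y_T\leq Y_\tau+\sum_{i=1}^{nh}\frac{M}{\sqrt{i}}\leq 2\varepsilon\sqrt{T}+2M\sqrt{nh}.
\end{align}
On $\mathcal{E}$ we use $R_T\leq MT$.
Altogether,
\begin{align}
 \frac{\mathbb{E}[R_T]}{T}\leq 2\varepsilon+2M\sqrt{\frac{nh}{T}}+MT(1-p)^{h}.
\end{align}
The last two terms tend to zero, and $\varepsilon$ was arbitrary.
\end{proof}

\subsection{Imitation inside a trap}
The converse in \cite{Ued2023} has the opponents predict the next action of IIB and outperform it.
With ties, or with a general imitation strategy, the next action is random, and a wrong guess may be costly.
Our opponents attack only when the imitator is almost predictable.
In the other rounds they use the imitator's own distribution, which costs nothing in expectation by the familiar symmetry argument.
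The point is that these rounds also make actions disappear from the window, until the imitator becomes predictable again.

\begin{theorem}
\label{thm:trap}
Let $F$ be a trap with $n$ elements, let $m\geq 1$, and put
\begin{align}
 \delta:=\min_{y\in F}\max_{b\in F^{N-1}}g(y,b),\qquad \theta:=\frac{\delta}{2(\delta+M)}.
\end{align}
For every imitation strategy with window $m$ and initial action in $F$, and for every $k\neq j$, the opponents have strategies such that, for all $T$,
\begin{align}
 D_k(T)\geq\frac{\delta}{2}\,\theta^{Nm(n-1)}\left\lfloor\frac{T}{m(n-1)+1}\right\rfloor.
 \label{eq:trap}
\end{align}
In particular, the imitation strategy can be beaten.
\end{theorem}

\begin{proof}
We have $n\geq 2$, $\delta>0$ and $0<\theta\leq 1/4$.
For each $y\in F$, choose $b(y)\in F^{N-1}$ with $g(y,b(y))\geq\delta$.
After exchanging the actions of two opponents if necessary, we have $s_k-s_j\geq\delta$ at the profile $(y,b(y))$.

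The distribution $\mu^{(t)}$ is a function of the history, so the opponents can act as follows.
\begin{itemize}
\item If $\mu^{(t)}(y)\geq 1-\theta$ for some $y\in F$, they play $b(y)$.
We call this an \emph{attack round}.
\item Otherwise each of them draws an action from $\mu^{(t)}$, independently.
We call this a \emph{mirror round}.
\end{itemize}
By induction, all actions played belong to $F$.
Given the history, the expected value of $s_k-s_j$ is zero in a mirror round, and at least $(1-\theta)\delta-\theta M=\delta/2$ in an attack round.
It is thus enough to show that every block of $m(n-1)+1$ successive rounds contains an attack with probability at least $\theta^{Nm(n-1)}$.

Write $F=\{y_1,\dots,y_n\}$, and divide the block, apart from its last round, into $n-1$ segments of $m$ rounds.
Call a round of segment $i$ \emph{favorable} if it is an attack round or if nobody plays $y_i$ in it.
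In a mirror round, each player avoids $y_i$ with probability greater than $\theta$.
So each round is favorable with conditional probability at least $\theta^N$, and all rounds of the segments are favorable with probability at least $\theta^{Nm(n-1)}$.

Suppose that they are all favorable and that none is an attack round.
Then $y_i$ is absent from the $m$ rounds of segment $i$, and so it has probability zero under $\mu^{(t)}$ in the following round.
In a mirror round, nobody plays an action of probability zero.
By induction, $y_i$ has probability zero in every later round of the block.
In the last round we therefore have $\mu^{(t)}(y_n)=1$, and this is an attack round.
\end{proof}

\subsection{IIB in finite games}
Because of its random tie-breaking, IIB may enter $Z$ even if it starts in $W$.
Write $x\to y$ if, after some profile $(x,b)$, IIB plays $y$ with positive probability.
We say that $Z$ is \emph{reachable} from $x$ if a path of such steps, possibly of length zero, leads from $x$ into $Z$.

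\begin{theorem}
\label{thm:finite}
Let the game have $L$ actions, $2\leq L<\infty$, and let player $j$ use IIB with initial action $x$.
If $Z$ is reachable from $x$, then IIB can be beaten.
Otherwise IIB is unbeatable, and the expected total number of lost rounds is at most
\begin{align}
 K(N,L):=(N-1)^{L-2}+\sum_{i=1}^{L-2}(N-1)^i.
\end{align}
For all $N,L\geq 2$, this bound is attained for some unexploitable game, initial action and strategies of the opponents.
\end{theorem}

\begin{proof}
Suppose that a path of length $l$ leads from $x$ to $z\in Z$.
In the first $l$ rounds, the opponents play the actions that realize its steps, whatever player $j$ does.
Then $a_j^{(l+1)}=z$ with positive probability.
Round $l+1$ is played as a mirror round, so its profile is $(z,\dots,z)$ with positive probability.
In that event player $j$ continues as IIB with initial action $z$, and the opponents apply Theorem \ref{thm:trap}.
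Otherwise they play mirror rounds forever, which contribute zero to $D_k(T)$.
Hence $\liminf_T D_k(T)/T>0$.

Suppose now that $Z$ is not reachable, so that player $j$ stays in $W$.
Define an increasing sequence by
\begin{align}
 \psi_1=0,\quad \psi_2=1,\quad \psi_{i+1}=(N-1)(\psi_i+1)\ \ (i\geq 2).
\end{align}
By induction, $\psi_L=K(N,L)$.
List $W$ as $w_1,w_2,\dots$ in nondecreasing order of $r$, and put $\Psi_t:=\psi_i$ when $a_j^{(t)}=w_i$.
If round $t$ is not lost, then $\Psi_{t+1}=\Psi_t$.
If it is lost with action $w_1$, then the copied action differs from $w_1$, so $\Psi_{t+1}\geq\Psi_t+1$.
If it is lost with action $w_i$ and $i\geq 2$, then by Lemma \ref{lem:rank} an action of larger index is copied with probability at least $1/(N-1)$.
The conditional expectation of $\Psi_{t+1}$ is then at least $\psi_{i+1}/(N-1)=\Psi_t+1$.
Consequently,
\begin{align}
 \sum_{t=1}^T\Pr(g_t>0)\leq\mathbb{E}[\Psi_{T+1}]-\Psi_1\leq K(N,L).
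 \label{eq:count}
\end{align}
Thus $D_k(T)\leq MK(N,L)$, and IIB is unbeatable.

For the last assertion, let $A=\{1,\dots,L\}$.
A player with action $1$ earns $-1$ if all other players choose $2$.
A player with action $i\in\{2,\dots,L-1\}$ earns $-1$ if one other player chooses $i+1$ and the remaining $N-2$ players choose $1$.
All other payoffs are zero.
The largest action in a profile always earns zero, so the game is unexploitable.

Let IIB start from $1$.
Whenever the opponents know that it holds an action $i<L$, they play so that it earns $-1$.
All opponents earn zero in that round.
If $i=1$, IIB moves to $2$.
If $i\geq 2$, it moves to $i+1$ with probability $1/(N-1)$, and to $1$ otherwise.
In the next round all opponents play $1$, so IIB earns zero, reveals its action and keeps it.
Once it holds $L$, it loses no more rounds.
With $w_i=i$, each lost round raises $\Psi_t$ by exactly one in expectation, so the first inequality in (\ref{eq:count}) is an equality.
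The number of lost rounds is almost surely finite, so $L$ is almost surely reached.
Hence $\mathbb{E}[\Psi_{T+1}]-\Psi_1\to K(N,L)$.
\end{proof}

For instance, $K(2,L)=L-1$, whereas $K(3,L)=3\cdot 2^{L-2}-2$.

\begin{proof}[Proof of Theorem \ref{thm:main}]
The first assertion follows from Theorems \ref{thm:ranked} and \ref{thm:trap}, and it gives (a)$\Leftrightarrow$(b).
Theorem \ref{thm:threshold} gives (a)$\Rightarrow$(c).
Each of (c) and (d) implies (b), because both strategies have window one.
The implication (a)$\Rightarrow$(d) follows from Theorem \ref{thm:ranked} if $N=2$, and from Theorem \ref{thm:finite} if the game is finite; a game with one action needs no argument.
Finally, (a)$\Leftrightarrow$(e) is Theorem \ref{thm:ZDimitation}.
\end{proof}

\section{Examples}
\label{sec:example}

\subsection{Public goods with continuous contributions}
Let $A=[0,1]$ and $s_k(\bm{a})=f(\sum_l a_l)-\kappa(a_k)$, with a continuous benefit $f$ and a continuous cost $\kappa$.
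Then (\ref{eq:psi}) holds with equality for $\psi=-\kappa$, so the game is unexploitable.
If $\kappa$ is strictly increasing, the ZD strategy of Theorem \ref{thm:ZDimitation} simply matches the smallest contribution made by an opponent in the previous round.
With two contribution levels, this is the variant of TFT found in \cite{Ued2023}.

For strictly increasing $\kappa$, every action in $(0,1]$ is outperformed by a smaller action in $(0,1]$.
Testing all subsets in Definition \ref{def:trap} would therefore exclude this game, which is why we test only finite ones.

\subsection{Cournot oligopoly}
Let $N\geq 3$, $A=[0,1]$ and $s_k(\bm{a})=a_k(1-\sum_l a_l)$.
It is known that IIB can be beaten in Cournot oligopoly by opponents who periodically flood the market \cite{DOS2012}.
The same idea produces traps.
Against $(0,1,\dots,1)$, every quantity $y>0$ earns at most $-y^2$, while the opponent producing nothing earns zero.
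Against $(1/N,\dots,1/N)$, the quantity $0$ earns zero, while each opponent earns $1/N^2$.
So $\{0,1/N,1,x\}$ is a trap for every $x$, and $Z=A$.
By Theorem \ref{thm:trap}, every imitation strategy with a bounded window can be beaten, from every initial action.

\subsection{An unexploitable game in which IIB is beaten}
Put $v_n:=2^{-n}$ and $u_n:=1+2^{-n}$, and let
\begin{align}
 A&:=\left\{0,\tfrac12,1\right\}\cup\{u_n,v_n:n\geq 2\}, \nonumber\\
 s_k(\bm{a})&:=-\operatorname{dist}\Bigl(\max_{l\in\mathcal{N}}a_l-a_k,\ \mathbb{Z}\Bigr).
 \label{eq:counter}
\end{align}
The set $A$ is compact, and the payoffs are Lipschitz and totally symmetric.
Every nonempty $A'\subseteq A$ has a largest element, which earns the highest possible payoff $0$ against all $b\in A'^{N-1}$.
The game is thus unexploitable even if the condition of \cite{Ued2023} is imposed on all nonempty subsets, finite or not.

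\begin{proposition}
\label{prop:counter}
In the game (\ref{eq:counter}) with $N\geq 3$, IIB with initial action $1/2$ can be beaten.
More precisely, the opponents can ensure $\liminf_T D_k(T)/T\geq 1/24$ for all $k\neq j$.
\end{proposition}

\begin{proof}
The opponents play in epochs $i=1,2,\dots$, each of which begins with player $j$ holding $1/2$.
\begin{enumerate}
\item For one round, all opponents play $u_{i+3}$.
Player $j$ earns at most $-1/4$ and copies $u_{i+3}$.
\item When player $j$ holds $u_n$ with $n\geq 3$, the opponents make a \emph{trial}.
For two rounds, one of them plays $u_{n-1}$ and the other $N-2$ play $v_{n-1}$.
In the first round, player $j$ earns $-2^{-n}$ and all opponents earn zero.
So player $j$ moves to $v_{n-1}$ with probability $\sigma:=(N-2)/(N-1)\geq 1/2$, which we call a \emph{success}, and to $u_{n-1}$ otherwise.
In the second round everybody earns zero, so player $j$ reveals the new action and keeps it.
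\item After a success, all opponents play $1/2$ for one round.
Player $j$ earns at most $-1/4$ and copies $1/2$, and the next epoch begins.
After a failure they make another trial, unless player $j$ holds $u_2$.
In that case they \emph{stop}, and play $u_2$ forever.
\end{enumerate}
Every opponent earns zero in every round, so $D_k(T)=\mathbb{E}[R_T]$.

The outcomes of the trials can be generated by an infinite sequence of independent coins with success probability $\sigma$.
Stopping in epoch $i$ requires $i+1$ failures in that epoch.
The probability of ever stopping is therefore at most $\sum_{i\geq 1}2^{-(i+1)}=1/2$.

Suppose that the opponents never stop.
Each trial takes two rounds, and each success is followed by two further rounds with shortfall at least $1/4$.
Apart from the first round, there are no other rounds.
By the strong law of large numbers, almost surely on this event,
\begin{align}
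 \liminf_{T\to\infty}\frac{R_T}{T}\geq\frac{\sigma/2}{2+2\sigma}\geq\frac{1}{12}.
\end{align}
Since $R_T\geq 0$ on every play, Fatou's lemma completes the proof.
\end{proof}

The same payoffs and the same proof work on the interval $A=[0,2]$, where the game is unexploitable in the sense of Definition \ref{def:trap}.
The opponents use very small losses to make IIB abandon a strong action, and then inflict a large loss.
Ranked IIB is protected because it never moves down the ranking, and threshold IIB because it ignores the small losses once its average shortfall is large.

\section{Concluding remarks}
\label{sec:conclusion}
For totally symmetric games with compact metric action sets and continuous payoffs, we have shown that imitation with a bounded window can be unbeatable exactly from the initial actions that lie in no trap.
For finite games, this makes the sufficient condition of \cite{Ued2023} necessary for IIB to be unbeatable from every initial action.
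Of the two existence theorems in \cite{Ued2023}, the one on ZD strategies extends to compact games.
The one on IIB extends for two players and fails for three or more, but it holds again once a threshold is added or the ties are broken by a ranking.

The bounded window in Theorem \ref{thm:trap} is essential.
In rock-paper-scissors, a player may use an optimal mixed action of the zero-sum game restricted to all actions seen so far.
The opponent then gains in expectation only by introducing a new action, which can happen at most twice.
This strategy is unbeatable although $Z=A$.
We also note that the opponents in Theorem \ref{thm:trap} use their knowledge of the imitator's strategy, as Definition \ref{def:unbeatable} allows, but they need no shared randomness.

Two quantitative questions remain.
We have no lower bound matching the logarithm in (\ref{eq:rate}) for $d=1$.
We also do not know whether, for $N\geq 3$ and $d\geq 2$, the optimal order $T^{1-1/d}$ can be attained by an imitation strategy that does not know the payoff functions.

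\end{document}
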